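# Ranks against the simulator: sup-norm rates for ABC in monotone black-box regression under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgway (2017) left open which statistic allows approximate Bayesian computation (ABC) to learn the function in a black-box regression model. We give an answer for equispaced designs and real outputs that increase stochastically with the value of the function. Each observation is ranked among about $n\log n$ simulated copies. The discrepancy is the largest monotone departure of these ranks from uniformity over all windows of the design. Neither it nor the temperature depends on the simulator.

With a piecewise polynomial prior of degree $r$, the pseudo-posterior contracts in the sup norm at the minimax rate, adaptively in the Hölder smoothness $\beta\le r+1$ and in a small Hellinger misspecification. This requires two moduli of the simulator to be comparable, which we verify for log-concave noise, regular models and one-sided errors. With the same prior and Gaussian noise, the exact posterior is polynomially slower in the worst case. A blockwise variant attains the minimax rate in polynomial time. Finally, if monotonicity is dropped, no simulator-independent form of ABC is robust with high probability.

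## 1 Introduction

ABC replaces the likelihood by a weight measuring how well simulated data resemble the observations. Ridgway (2017) studied the exponential weight $\exp\{-\lambda d(S(X),S(Y))\}$ and proved oracle inequalities under misspecification. His Section 4.2 considers observations produced by a black box from an unknown function $f$. The bound obtained there concerns expected statistics. He leaves open the choice of a statistic giving correct inference on $f$, and suggests a rich class of statistics combined with the max-norm.

One difficulty is that the attainable rate depends on what the box contains. For a $\beta$-Hölder function, the sup-norm rate is $(\log n/n)^{\beta/(2\beta+1)}$ with Gaussian noise and $(\log n/n)^{\beta/(\beta+1)}$ with uniform noise. Local means carry the information in the first case, and local extremes in the second. A second difficulty is already present for exact posteriors: the usual argument by prior mass and tests does not give adaptive sup-norm rates (Hoffmann, Rousseau and Schmidt-Hieber, 2015).

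We construct one discrepancy that overcomes both difficulties for monotone black boxes. Theorem 1 bounds the local error under any prior, from a prior mass condition alone. Under an additional comparison of moduli, Theorems 3 and 4 give matching upper and lower bounds in the sup norm, including the effect of misspecification. For unit-variance log-concave noise, their constants do not depend on the density. Theorem 2 shows that some restriction on the black box is necessary.

We keep the exponential kernel and the maximum over a large class of statistics. We depart from Ridgway's form in two ways: the statistics depend jointly on simulated and observed data, and they pool many simulated data sets. Proposition 2 shows that Theorem 1 needs the pooling.

For the asymptotics of ABC with summaries of fixed dimension, see Frazier et al. (2018), Li and Fearnhead (2018), and Frazier, Robert and Rousseau (2020). Legramanti, Durante and Alquier (2025) obtain concentration in integral probability semimetrics. The closest result is that of Nguyen (2026), who obtains nonparametric minimax rates with summaries whose dimension is matched to the target rate. His guarantee for rejection sampling uses a number of proposals exponential in that dimension. Sup-norm rates for exact posteriors are known for particular likelihoods and priors (Giné and Nickl, 2011; Castillo, 2014; Castillo and Ročková, 2021). Baraud and Birgé (2020) construct likelihood-based posteriors that are robust for Hellinger loss.

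Several ingredients come from elsewhere. Ranks among simulations are a standard calibration check (Talts et al., 2018). Scanning residuals over all windows is the method of Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). Woodroofe and Sun (1999) test uniformity against monotone densities, and Hellinger moduli are due to Donoho and Liu (1991). Jirak, Meister and Reiß (2014) treat adaptive regression with one-sided errors. Compton and Valiant (2025) attain Hellinger moduli in location problems up to logarithmic factors. A single threshold test can lose such a factor (Pensia, Jog and Loh, 2024), which is why we use the whole cone of monotone tests.

Section 2 defines the method, Section 3 gives the general bound, and Section 4 applies it to two priors. Section 5 describes the algorithm. All proofs are in Section 6.

#### Notation

We write $G\psi=\int\psi\,dG$ and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The uniform law on $[0,1]$ is $\mathsf U$. Throughout, $n\ge3$ and $x_i=i/n$. A *window* is a nonempty set of consecutive indices in $\{1,\dots,n\}$. Constants $c,C$ may change from line to line.

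## 2 Set up and definitions

A black box is a family of laws $P_{i,t}$ on $\mathbb R$, indexed by $i\le n$ and $t\in\mathbb R$, from which we can sample. One may think of $P_{i,t}$ as the law of $F_i(\xi_i,t)$. A data set simulated from $f:[0,1]\to\mathbb R$ has independent coordinates with laws $P_{i,f}:=P_{i,f(x_i)}$. The observations $Y_i$ are independent with arbitrary laws $Q_i$.

**Definition 1.** A function $f_0$ *fits the data at level* $\eta\ge0$ if, for every window $I$,
$$\sum_{i\in I}h^2(Q_i,P_{i,f_0})\le\eta|I|+\log n .$$

This allows a slightly wrong noise law, contamination of each observation with probability $\eta$, or arbitrary outliers at positions that are not too clustered.

To break ties, attach an independent uniform mark $\zeta_i$ to each $Y_i$. These marks are drawn once and regarded as part of the data. Given $f$, simulate $M$ data sets $X^1,\dots,X^M$, with fresh uniform marks $\zeta_i^\ell$ and $\zeta_i'$. Using the lexicographic order, put
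$$R_i=\#\{\ell\le M:(X_i^\ell,\zeta_i^\ell)<(Y_i,\zeta_i)\},\qquad U_i=\frac{R_i+\zeta_i'}{M+1}.$$
If $Q_i=P_{i,f}$, then $U_i\sim\mathsf U$ by exchangeability.

Let $\Psi_+$ and $\Psi_-$ be the nondecreasing and the nonincreasing functions from $[0,1]$ to $[-1,1]$. For a law $G$ on $[0,1]$, put
$$\chi_\pm(G)=\sup_{\psi\in\Psi_\pm}\{G\psi-\mathsf U\psi-\mathsf U\psi^2\},\qquad \chi=\max(\chi_+,\chi_-)\in[0,2].$$

**Definition 2.** Let $\hat G_I$ be the empirical law of $(U_i)_{i\in I}$. The discrepancy is
$$D=\max_I\Big(\chi(\hat G_I)-\frac{175\log n}{|I|}\Big)_+ ,\tag{1}$$
where the maximum is over all windows. For a prior $\pi$, the pseudo-posterior is
$$\varrho(df)=Z^{-1}\,\mathbb E_f[e^{-nD}]\,\pi(df).$$
Here $\mathbb E_f$ integrates over the simulations only, and $Z$ is the normalizing constant. We always take $M\ge n\log n$.

The statistic is easy to compute. Let $\hat g$ be the slope of the greatest convex minorant of the empirical distribution function, that is, the Grenander estimator. The supremum defining $\chi_+(\hat G_I)$ is attained at $\psi=\min\{(\hat g-1)/2,1\}$. The case of $\chi_-$ is symmetric.

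### 2.1 Assumptions and discussion

**(A1)** For all $i$ and $y$, the map $t\mapsto P_{i,t}(-\infty,y]$ is nonincreasing.

This holds whenever $F_i(\xi,t)$ is nondecreasing in $t$. It requires no density or moment, and the mechanism may change with $i$. Define
$$V_i(t)=(1-\zeta_i)P_{i,t}(-\infty,Y_i)+\zeta_iP_{i,t}(-\infty,Y_i].$$
Given the data, $R_i$ is binomial with parameters $M$ and $V_i(f(x_i))$. Under (A1), $V_i(t)$ is nonincreasing in $t$.

Let $G_{i,s,t}$ be the law of $V_i(t)$ when $Y_i\sim P_{i,s}$, so that $G_{i,s,s}=\mathsf U$. Fix $B\ge1$. Let $\mathcal G_\pm(\epsilon)$ be the convex hull of the laws $G_{i,s,s\mp\epsilon}$ with $i\le n$ and $|s|\le B$. For $0\le\epsilon\le1$, define
$$\overline w(\epsilon)=\sup_{i,\ |s|\le B,\ |t-s|\le\epsilon}h^2(P_{i,s},P_{i,t}),\qquad \underline w(\epsilon)=\min_\pm\ \inf_{G\in\mathcal G_\pm(\epsilon)}\chi_\pm(G).$$
The first modulus bounds the information in one observation about an error of size $\epsilon$. The second measures the information that the ranks are guaranteed to retain.

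**(A2)** For some $\kappa\ge1$, we have $\underline w(1)\ge1/\kappa$ and
$$\overline w(\epsilon)\le\kappa(\epsilon/\epsilon')^{1/\kappa}\,\underline w(\epsilon')\qquad\text{for }0<\epsilon\le\epsilon'\le1 .$$

**Proposition 1.** *Assumptions (A1) and (A2) hold in the following cases.*

1. *Log-concave noise. Here $F_i(\xi,t)=\phi_i(t+\xi)$, each $\phi_i$ is strictly increasing, and $\xi$ has a log-concave density with variance one. One can take $\kappa=24$.*
2. *Regular models. Assumption (A1) holds, and there is $L\ge1$ such that, for all $i$ and all $t<s\le t+1$ in $[-B-1,B+1]$,*
$$h^2(P_{i,s},P_{i,t})\le L(s-t)^2,\qquad \mathbb P(X>X')+\tfrac12\mathbb P(X=X')\ge\tfrac12+\tfrac{s-t}{L},$$
*where $X\sim P_{i,s}$ and $X'\sim P_{i,t}$ are independent.*
3. *One-sided errors. Here $F_i(\xi,t)=t+\xi$ with $\xi\ge0$ atomless, and there are $\alpha>0$ and $L\ge1$ such that $\mathbb P(\xi\le\epsilon)\ge\epsilon^\alpha/L$ and $\overline w(\epsilon)\le L\epsilon^\alpha$ for $\epsilon\le1$.*

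*Moreover, suppose that each family $(P_{i,t})_t$ has nondecreasing likelihood ratios. Then $\underline w(\epsilon)\ge cv/\log(e/v)$, where $c$ is universal and $v=\inf_{i,|s|\le B,\pm}h^2(P_{i,s},P_{i,s\pm\epsilon})$.*

*Proof.* See Section 6.2.

## 3 Theoretical bounds

Given $f_0$, let $\mathcal E(\epsilon,\delta)$ be the set of functions $f$ with the following property. On some window $I$ with $|I|\ge(\log n)/\delta$, the differences $f(x_i)-f_0(x_i)$ are all at least $\epsilon$, or all at most $-\epsilon$.

**Theorem 1.** *There is a universal constant $C_0\ge128$ such that the following holds. Assume (A1), and let $f_0$ with $\|f_0\|_\infty\le B$ fit the data at level $\eta$. Suppose that $\delta\ge\max\{\eta,(\log n)/n\}$ satisfies*
$$\pi\Big\{f:\max_ih^2(P_{i,f},P_{i,f_0})\le\delta\Big\}\ge e^{-n\delta},\tag{2}$$
*and that $\epsilon\in(0,1]$ satisfies $\underline w(\epsilon)\ge C_0\delta$. Then, with probability at least $1-6/n$,*
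$$\varrho(\mathcal E(\epsilon,\delta))\le6e^{-n\delta}.$$

*Proof.* See Section 6.3.

### 3.1 Interpretation of the results

The theorem has no entropy condition, and the method uses none of $B,\eta,\delta,\epsilon$. A likelihood penalizes an error on a window in proportion to the length of that window, and the prior can outweigh this penalty. The weight $e^{-nD}$ charges a detectable local error as though it extended over the whole design.

For this to work, the simulations must not be able to hide the error by chance. The number of data sets that we simulate is optimal up to logarithmic factors.

**Proposition 2.** *Let $P_{i,t}$ be Bernoulli with mean $e^t/(1+e^t)$. There are constants $c,\delta>0$ with the following property. For large $n$, there are $\pi$ and $f_0$ satisfying the hypotheses of Theorem 1 with $\eta=0$ and $\epsilon=1$, such that every probability measure proportional to*
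$$\mathbb E_f[K(X^1,\dots,X^M,Y)]\,\pi(df),\qquad K\ge0,\quad M\le cn/\log n,$$
*gives mass at least $1/2$ to $\mathcal E(1,\delta)$, whatever the data.*

One may also ask for a statistic that works for all black boxes. Call a pseudo-posterior *model-free* if it is proportional to
$$W(P_{1,f},\dots,P_{n,f};Y,\zeta)\,\pi(df).$$
Here $W\ge0$ is measurable in $(Y,\zeta)$ and is chosen before the black box, while $\zeta$ is independent auxiliary randomness. If all weights vanish, we return the prior. This class contains ABC with any statistic, distance, kernel and number of simulated data sets, provided that these do not depend on the simulator.

**Theorem 2.** *Fix $n\ge3$, an integer $L\ge2$ and a model-free $W$. There are a black box with outputs in $[0,1]$ and data laws $Q_i$ such that:*

- *$P_{i,0}$ and $P_{i,1}$ are at total variation distance at least $1/2$ for every $i$;*
- *the function $f\equiv0$ fits the data at level $1/L$;*
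- *under the uniform prior on the constant functions $0$ and $1$, the pseudo-posterior gives mass at least $1/2$ to $f\equiv1$ with probability at least $1/L$.*

Thus, at any fixed positive level of misspecification, the worst-case probability of a gross error does not tend to zero with $n$. A related tension between scale invariance and robustness of scoring rules is discussed by Bolin and Wallin (2023). Both results above are proved in Section 6.4.

## 4 Examples of bounds

Let $\mathcal H^\beta(B)$ consist of the functions whose derivatives of orders $0,\dots,m=\lceil\beta\rceil-1$ are bounded by $B$, the last being $(\beta-m)$-Hölder with constant $B$. Define
$$\epsilon_n=\sup\{\epsilon\le1:n\epsilon^{1/\beta}\overline w(\epsilon)\le\log n\},\qquad \omega(\eta)=\sup\{\epsilon\le1:\overline w(\epsilon)\le\eta\}.$$

### 4.1 Adaptive minimax bound

Fix an integer $r\ge1$. Draw $J\in\{1,\dots,n\}$ with $\pi(J)\propto n^{-J}$ and split $[0,1]$ into $J$ equal cells. On cell $j$, put $f(x)=\sum_{k=0}^r\theta_{jk}(Jx-j)^k$, with independent standard normal coefficients.

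**Theorem 3.** *Assume (A1) and (A2), use this prior, and let $0<\beta\le r+1$. There are $C,n_0,\eta_0>0$, depending only on $\kappa,B,r,\beta$, such that the following holds. If $n\ge n_0$ and $f_0\in\mathcal H^\beta(B)$ fits the data at level $\eta\le\eta_0$, then with probability at least $1-C/n$,*
$$\varrho\big\{f:\|f-f_0\|_\infty>C(\epsilon_n+\omega(\eta))\big\}\le C/n .$$

This rate is optimal for each black box separately.

**Theorem 4.** *Assume (A2) and let $\beta>0$. There are $c,n_0>0$, depending only on $\kappa,\beta$, such that the following holds for $n\ge n_0$ and $\eta\ge0$. For every estimator $\hat f$, which may use the likelihood, $\beta$ and $\eta$, there are data laws and an $f_0\in\mathcal H^\beta(B)$ fitting them at level $\eta$ such that*
$$\mathbb P\big\{\|\hat f-f_0\|_\infty\ge c(\epsilon_n+\omega(\eta))\big\}\ge1/2 .$$

The same pseudo-posterior therefore attains all of the following minimax rates.

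| Black box | Order of $\overline w(\epsilon)$ | Order of $\epsilon_n$ |
|---|---|---|
| Gaussian or Cauchy noise; logistic or Poisson regression | $\epsilon^2$ | $(\log n/n)^{\beta/(2\beta+1)}$ |
| Triangular noise | $\epsilon^2\log(e/\epsilon)$ | $n^{-\beta/(2\beta+1)}$ |
| Uniform noise with variance one | $\epsilon$ | $(\log n/n)^{\beta/(\beta+1)}$ |
| Gamma noise with shape $0<\alpha<2$ | $\epsilon^\alpha$ | $(\log n/n)^{\beta/(\alpha\beta+1)}$ |

The exact posterior does not share this property. The next result is an instance of the phenomenon found by Arbel, Gayraud and Rousseau (2013).

**Proposition 3.** *Let $P_{i,t}=\mathcal N(t,1)$, $\beta>0$, and use the prior above. There are $c>0$ and functions $f_{0,n}\in\mathcal H^\beta(1)$ such that, for data generated from $f_{0,n}$, the exact posterior mass of*
$$\{f:\|f-f_{0,n}\|_\infty\le c(\log n/n)^{\beta/(2\beta+2)}\}$$
*tends to zero in probability.*

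### 4.2 Gaussian process prior

Ridgway's example uses a rescaled centred Gaussian process $\mathsf W$ with covariance $e^{-(s-t)^2}$. To adapt to $\beta$, take $f(x)=\mathsf W(Jx)$, where $J$ is independent of $\mathsf W$ and $\pi(J)=2^{-J}$ for $J\ge1$.

**Corollary 1.** *Assume (A1) and (A2), let $\beta>0$, and let $f_0\in\mathcal H^\beta(B)$ fit the data at level $\eta$. Put $\tilde\epsilon=(\log n)^{4\kappa}(\epsilon_n+\omega(\eta))$. There are $C,n_0$, depending on $\kappa,B,\beta,f_0$, such that if $n\ge n_0$ and $C\tilde\epsilon\le1$, then $\varrho\{\|f-f_0\|_\infty>C\tilde\epsilon\}\le C/n$ with probability at least $1-C/n$.*

The results of this section are proved in Sections 6.5 and 6.6.

## 5 Monte Carlo algorithm

For the prior of Section 4.1, only windows inside a cell are needed. The simulations of different cells can then be recombined, as in the product-form estimators of Kuntz, Crucinio and Johansen (2022).

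**Algorithm 1.** Put $T=n^{(r+1)^2+1}$ and $M=\lceil n\log n\rceil$.

- **a.** For each $J\le n$, draw $T$ functions $f^{J,k}$ from $\pi(\cdot\mid J)$ and simulate $M$ data sets from each. Compute $D_j^{J,k}$ from (1), using only windows inside cell $j$.
- **b.** Put $p_{J,j}(u)=T^{-1}\#\{k:D_j^{J,k}\le u\}$. Draw $(J,u)$, with $u\ge0$, from the density proportional to $\pi(J)e^{-nu}\prod_{j\le J}p_{J,j}(u)$.
- **c.** For each $j$, draw $k_j$ uniformly from $\{k:D_j^{J,k}\le u\}$. Return the function $\hat f$ equal to $f^{J,k_j}$ on cell $j$.

For each $J$, the density in step b is piecewise exponential with at most $JT$ breakpoints. The numbers of simulations and arithmetic operations are therefore polynomial in $n$, with an exponent depending only on $r$. The algorithm does not sample $\varrho$ itself, but its output has the same guarantee.

**Theorem 5.** *Under the hypotheses of Theorem 3, with constants having the same dependence,*
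$$\mathbb P\big\{\|\hat f-f_0\|_\infty>C(\epsilon_n+\omega(\eta))\big\}\le C/n ,$$
*where the probability is over the data and the algorithm.*

*Proof.* See Section 6.7.

## 6 Proofs and supporting results

### 6.1 Preliminary results

For $|\psi|\le1$, $b>0$ and laws $G,G'$, we have
$$|G\psi-G'\psi|\le b\,G'\psi^2+(2+2/b)h^2(G,G'),\qquad G\psi^2\le2G'\psi^2+4h^2(G,G').\tag{3}$$
To see this, write $\sqrt g=\sqrt{g'}+(\sqrt g-\sqrt{g'})$ for the densities, expand the square and apply Cauchy–Schwarz. In particular, $\chi(G)\le4h^2(G,\mathsf U)$. There is a converse for monotone densities.

**Lemma 1.** *If $G$ consists of a nondecreasing density $g$ and an atom of mass $q\ge0$ at $1$, then $\chi_+(G)\ge h^2(G,\mathsf U)/2$.*

*Proof.* Take $\psi=\min\{(g-1)/2,1\}$ on $[0,1)$ and $\psi(1)=1$. The function $\psi(g-1)-\psi^2$ equals $(g-1)^2/4$ where $g\le3$, and $g-2$ elsewhere. In both cases it is at least $(\sqrt g-1)^2/4$. The atom contributes $q$, while $2h^2=\int(\sqrt g-1)^2+q$. ∎

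The next lemma shows that searching over all monotone tests costs only a term of order $\log n$, which the scan over windows costs anyway. Its proof uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 2.** *Let $U_1,\dots,U_N$ be independent variables in $[0,1]$, with empirical law $\hat G$ and average law $\bar G$. For $0<b\le1$ and either sign, put*
$$\Xi=N\sup_{\psi\in\Psi_\pm}\{(\hat G-\bar G)\psi-b\,\bar G\psi^2\}.$$
*Then $\mathbb Ee^{b\Xi/10}\le N+1$.*

*Proof.* By reflection it suffices to treat $\Psi_+$. The function $\varphi=\psi+b\psi^2/2$ is nondecreasing and $|\varphi|\le\frac32|\psi|$. With $b'=2b/9$,
$$(\hat G-\bar G)\psi-b\bar G\psi^2=(\hat G-\bar G)\varphi-\tfrac b2(\hat G+\bar G)\psi^2\le(\hat G-\bar G)\varphi-b'(\hat G+\bar G)\varphi^2 .$$
By Jensen's inequality, we may replace $\bar G$ by the empirical law of an independent copy of the sample. Exchanging each variable with its copy introduces independent signs $\sigma_i$ and leaves the quadratic term unchanged. Cauchy–Schwarz then gives
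$$\mathbb Ee^{b\Xi/10}\le\mathbb E\exp\Big(\frac b5\sup_\varphi\sum_i\{\sigma_i\varphi(U_i)-b'\varphi(U_i)^2\}\Big).$$
After sorting the sample, the supremum is at most $|\Pi\sigma|^2/(4b')$, where $\Pi$ projects onto the cone of nondecreasing vectors.

Let $\gamma$ be a standard Gaussian vector with signs $\sigma$. Then $\sigma=\sqrt{\pi/2}\,\mathbb E[\gamma\mid\sigma]$, and $z\mapsto|\Pi z|^2$ is convex. The right-hand side is therefore at most $\mathbb E\exp(\frac{9\pi}{80}|\Pi\gamma|^2)$.

It is classical that $|\Pi\gamma|^2$ is a chi-square mixture whose number $K$ of degrees of freedom is distributed as the number of cycles of a uniform permutation of $N$ elements (Robertson, Wright and Dykstra, 1988, Chapter 2). Since $9\pi/80<3/8$, the expectation is at most $\mathbb E2^K=\prod_{j\le N}(1+1/j)=N+1$. ∎

Apply the lemma to each window and both signs. For any $n$ independent variables in $[0,1]$, a union bound shows that with probability at least $1-2/n$,
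$$|(\hat G_I-\bar G_I)\psi|\le b\,\bar G_I\psi^2+\frac{40\log n}{b|I|}\quad\text{for all }I\text{ and all }\psi\in\Psi_+\cup\Psi_-.\tag{4}$$

We finally control the simulation error. Put $a(u)=\arcsin\sqrt u$. Call $U_i$ *$\tau$-accurate* if $|a(U_i)-a(V_i(f(x_i)))|\le\tau$.

The Kullback–Leibler divergence between Bernoulli laws with means $u,v$ is at least $-2\log\cos(a(u)-a(v))\ge(a(u)-a(v))^2$. Also $|U_i-R_i/M|\le1/M$ and $|a(u)-a(v)|\le2\sqrt{|u-v|}$. Chernoff's bound thus gives, conditionally on the data and for any $f$ and $z>0$,
$$\mathbb P_f\{\text{some }U_i\text{ is not }(z+2M^{-1/2})\text{-accurate}\}\le2ne^{-Mz^2}.\tag{5}$$

### 6.2 Proof of Proposition 1

*Case 1.* Let $p$ and $\Phi$ be the density and distribution function of $\xi$, and put $\mathcal A(\epsilon)=\int\sqrt{p(x)p(x-\epsilon)}\,dx$. This function is even, and it is log-concave by Prékopa's theorem. Hence $\overline w=1-\mathcal A$.

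For all $i,s$, the law $G_{i,s,s-\epsilon}$ is that of $\Phi(\xi+\epsilon)$. Its density at $u=\Phi(x)$ is $p(x-\epsilon)/p(x)$, which is nondecreasing, and its remaining mass is at $1$. Its squared Hellinger distance to $\mathsf U$ is $1-\mathcal A(\epsilon)$. Lemma 1 and its reflection give $\underline w\ge\overline w/2$.

Let $\epsilon\le\epsilon'\le1$. If $\overline w(\epsilon')\le1/2$, convexity of $-\log\mathcal A$ gives
$$\overline w(\epsilon)\le-(\epsilon/\epsilon')\log\mathcal A(\epsilon')\le2(\epsilon/\epsilon')\overline w(\epsilon').$$
If $\overline w(\epsilon')>1/2$, the same final bound follows from $\overline w(\epsilon)\le\epsilon\|p\|_\infty\le\epsilon$. Here we bounded $h^2$ by total variation and used unimodality, together with $\|p\|_\infty\le1$ (Lovász and Vempala, 2007, Lemma 5.5).

Finally, $\xi$ and $\xi+1$ have unit variance and means differing by one. Cauchy–Schwarz gives $1\le\sqrt{2\overline w(1)}\,(1+\sqrt2)$, so $\underline w(1)\ge1/24$.

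*Case 2.* Every law in $\mathcal G_+(\epsilon)$ has mean at least $1/2+\epsilon/L$. The test $\psi(u)=(\epsilon/L)(u-1/2)$ and its reflection give $\underline w(\epsilon)\ge\epsilon^2/(2L^2)$. Also $\overline w(\epsilon)\le L\epsilon^2$.

*Case 3.* Put $q=\mathbb P(\xi\le\epsilon)$. The law $G_{i,s,s+\epsilon}$ has mass at least $q$ at zero, so $\psi=\mathbf 1_{\{0\}}$ gives $\chi_-\ge q$. The law $G_{i,s,s-\epsilon}$ is carried by $[q,1]$, so $\psi=-\frac12\mathbf 1_{[0,q)}$ gives $\chi_+\ge q/4$. Thus $\underline w(\epsilon)\ge\epsilon^\alpha/(4L)$.

*Monotone likelihood ratios.* Assume $v>0$. The law $G=G_{i,s,s-\epsilon}$ is as in Lemma 1, its density being the likelihood ratio composed with the quantile function. Hence $h^2(G,\mathsf U)\ge v$. Moreover $G=\int\mathsf U_z\,\nu(dz)$ for some probability $\nu$, where $\mathsf U_z$ is uniform on $[z,1]$.

Write $\bar u=\min(u,1-u)$. For $0<b\le1/2$, take $\psi(u)=\operatorname{sign}(u-\frac12)\min(1,b/\sqrt{\bar u})$. Direct integration gives $\mathsf U\psi=0$, $\mathsf U\psi^2\le4b^2\log(e/b)$, and
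$$G\psi\ge bA+E,\qquad A=\int_{\bar z\ge b^2}\sqrt{\frac z{1-z}}\,\nu(dz),\quad E=\int_{\bar z<b^2}z\,\nu(dz).$$
Replacing the components with $\bar z<b^2$ by $\mathsf U$ changes $G$ by at most $E$ in total variation. The resulting density is within $A$ of $1$ in $L^2$. Therefore $v\le2E+A^2$, and $G\psi\ge\min(v/4,b\sqrt{v/2})$.

Take $b$ to be a small universal multiple of $\sqrt v/\log(e/v)$. Then $G\psi-\mathsf U\psi^2\ge cv/\log(e/v)$. The test does not depend on $i$ or $s$, so the bound extends to mixtures. The other sign is symmetric. ∎

### 6.3 Proof of Theorem 1

Let $f_0,\eta,\delta$ be as in the theorem, and let $\mathcal B$ be the set in (2). We first show that functions in $\mathcal B$ have a small discrepancy.

**Lemma 3.** *For each $f\in\mathcal B$, we have $D\le28\delta$ with probability at least $1-2/n$ over data and simulations. Under (2), $Z\ge\frac12e^{-29n\delta}$ with probability at least $1-4/n$.*

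*Proof.* The $U_i$ are independent. By data processing, convexity of $h^2$ and the triangle inequality, their average law on a window satisfies
$$h^2(\bar G_I,\mathsf U)\le4\delta+2(\log n)/|I|.$$
Use (4) with $b=1/4$ and (3) with $b=1/2$. The terms in $\mathsf U\psi^2$ cancel, leaving
$$\chi(\hat G_I)\le\frac{160\log n}{|I|}+7h^2(\bar G_I,\mathsf U)\le28\delta+\frac{174\log n}{|I|}.$$
This proves the first claim.

Now draw $f$ from $\pi(\cdot\mid\mathcal B)$. By Markov's inequality, outside a set of data of probability $4/n$, the conditional probability of $D>28\delta$ is at most $1/2$. For such data, $Z\ge\frac12\pi(\mathcal B)e^{-28n\delta}$. ∎

The lower bound on the discrepancy must hold for all $f$ simultaneously. Monotonicity reduces this to the two functions $f_0\pm\epsilon$.

**Lemma 4.** *Assume (A1) and fix $\epsilon\in(0,1]$. On a set of data of probability at least $1-2/n$, the following holds for every window $I$, every $\tau\in(0,1]$ and every $f$. Suppose that $f-f_0\ge\epsilon$ throughout $I$, or $f-f_0\le-\epsilon$ throughout $I$, and that $(U_i)_{i\in I}$ are $\tau$-accurate. Then, for a universal $C$,*
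$$\chi(\hat G_I)\ge\frac{\underline w(\epsilon)}{64}-C\Big(\eta+\frac{\log n}{|I|}+\tau^2\log\frac e\tau\Big).$$

*Proof.* We treat $f-f_0\le-\epsilon$; the other case follows by reflection. Put $V_i=V_i(f_0(x_i)-\epsilon)$. On $I$, let $G^e$ be the empirical law of the $V_i$ and $\bar G$ their average law. Let $G^0$ be the average law that they would have if $Q_i=P_{i,f_0}$. Then
$$G^0\in\mathcal G_+(\epsilon),\qquad h^2(\bar G,G^0)\le\bar h:=\eta+(\log n)/|I|.$$

*Choice of a test.* Choose a deterministic $\psi\in\Psi_+$ such that
$$\Gamma:=(G^0-\mathsf U)\psi\ge\mathsf U\psi^2+\underline w(\epsilon)/2.$$
By (A1), $G^0$ is stochastically larger than $\mathsf U$. Since $2\psi-\psi^2$ is nondecreasing, $G^0\psi^2\le\mathsf U\psi^2+2\Gamma\le3\Gamma$. By (3) with $b=1/24$,
$$(G^0-\bar G)\psi\le\Gamma/8+50\bar h,\qquad\bar G\psi^2\le6\Gamma+4\bar h .$$

*Sampling error.* Apply Lemma 2 to $-\psi$ with $b=1/48$. Except with probability $(n+1)n^{-4}$,
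$$(\bar G-G^e)\psi\le\Gamma/8+C\bar h .$$
Over all windows and both cases, the exceptional probability is at most $2/n$. The exceptional event does not involve $f$ or $\tau$.

*Simulation error.* Put $S_\tau(u)=\sin^2\min\{a(u)+\tau,\pi/2\}$ and $\tilde\psi=\psi\circ S_\tau\in\Psi_+$. Accuracy and (A1) give $S_\tau(U_i)\ge V_i(f(x_i))\ge V_i$. Hence $\hat G_I\tilde\psi\ge G^e\psi$.

Under $\mathsf U$, the variable $a(u)$ has density $p(z)=\sin2z$ on $[0,\pi/2]$. The squared Hellinger distance between $p$ and its translate by $\tau$ is at most $\gamma:=C\tau^2\log(e/\tau)$. Indeed, points within $2\tau$ of the endpoints contribute $O(\tau^2)$, and elsewhere $|(\sqrt p)'|^2\le1/p$. By data processing, the image of $\mathsf U$ under $S_\tau$ is within squared Hellinger distance $\gamma$ of $\mathsf U$. Thus (3) gives
$$\mathsf U\tilde\psi\le\mathsf U\psi+\Gamma/8+18\gamma,\qquad\mathsf U\tilde\psi^2\le2\Gamma+4\gamma .$$

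Combining these bounds, $(\hat G_I-\mathsf U)\tilde\psi\ge5\Gamma/8-C(\bar h+\gamma)$. The test $\tilde\psi/8$ therefore gives $\chi_+(\hat G_I)\ge3\Gamma/64-C(\bar h+\gamma)$. Since $\Gamma\ge\underline w(\epsilon)/2$, the lemma follows. ∎

To prove the theorem, take $\tau=8\sqrt{\delta/\log n}$. Since $\delta\le2/C_0$, we have $8/\sqrt n\le\tau\le1$. Consequently $\tau^2\log(e/\tau)\le32\delta$. By (5) with $z=6\sqrt{\delta/\log n}$, all ranks are $\tau$-accurate except with conditional probability $2ne^{-36n\delta}\le2e^{-35n\delta}$.

On the event of Lemma 4, every $f\in\mathcal E(\epsilon,\delta)$ with accurate ranks has $D\ge C_0\delta/64-C\delta$. This is at least $30\delta$ for a large universal $C_0$. Thus $\mathbb E_f[e^{-nD}]\le3e^{-30n\delta}$ throughout $\mathcal E(\epsilon,\delta)$. Integrate against $\pi$ and divide by the bound on $Z$ in Lemma 3. ∎

### 6.4 Proofs of Proposition 2 and Theorem 2

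*Proposition 2.* By Proposition 1, $\delta=\underline w(1)/C_0$ is a positive constant. Let $f_0=0$, with data generated from it. Let $f_1$ equal $1$ on a window of $N=\lceil(\log n)/\delta\rceil$ points and $0$ elsewhere. Give $f_0$ prior mass $e^{-n\delta}$ and give the rest to $f_1$.

The likelihood ratio of $f_0$ to $f_1$ for $M$ simulated data sets never exceeds $e^{MN}$. For every $K$, the odds of $f_0$ are therefore at most $e^{MN-n\delta}/(1-e^{-n\delta})$. With $c=\delta^2/4$, we have $MN\le n\delta/2$, so these odds tend to zero. ∎

*Theorem 2.* We arrange $L$ models in a cycle, so that robustness requires each to be preferred to its predecessor.

Let $I_k(y)$ be the dyadic interval of length $2^{-k}$ containing $y$. Draw $Y$ uniformly from $[0,1)^n$. For $j\in\mathbb Z/L\mathbb Z$, let $k(i,j)\in\{0,\dots,L-1\}$ be the residue of $i+j$. Let $P_i^j$ be uniform on $I_{k(i,j)}(Y_i)$, and put
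$$W_j=W(P_1^j,\dots,P_n^j;Y,\zeta).$$
A cyclic sequence cannot be strictly increasing. Hence some fixed $j$ satisfies $\mathbb P(W_j\ge W_{j+1})\ge1/L$.

For each $i$, the supports of $P_i^j$ and $P_i^{j+1}$ are nested. Condition on the smaller support, for every $i$. This determines both laws, and leaves the $Y_i$ independent and uniform on the smaller supports. For some value of the conditioning variables, the conditional probability of $W_j\ge W_{j+1}$ is at least $1/L$. Fix such a value, let $Q_i$ be the conditional laws, and set
$$P_{i,0}=P_i^{j+1},\qquad P_{i,1}=P_i^j.$$
The other values of $t$ play no role.

The two supports differ in length by a factor of at least two, which gives the total variation bound. Moreover, $Q_i=P_{i,0}$ unless $k(i,j)=L-1$. A window $I$ contains at most $|I|/L+1$ such indices, so $f\equiv0$ fits the data at level $1/L$. ∎

### 6.5 Proofs of Theorem 3 and Corollary 1

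By (A2), (3) and data processing, $1/\kappa\le4h^2(P_{i,0},P_{i,1})$. Joining $0$ to $1$ in at most $2/\epsilon$ steps of length at most $\epsilon$ gives $\overline w(\epsilon)\ge\epsilon^2/(16\kappa)$. Therefore
$$\epsilon_n\le C(\log n/n)^{\beta/(2\beta+1)},\qquad\omega(\eta)\le C\sqrt\eta .\tag{6}$$
Put $\epsilon_*=2\max\{\epsilon_n,\omega(\eta)\}$, which we may assume to be small, and $w_*=\overline w(\epsilon_*)$. By the definitions,
$$w_*\ge\eta,\qquad nw_*\ge\epsilon_*^{-1/\beta}\log n,\qquad\epsilon_*\ge n^{-\beta}.\tag{7}$$

**Lemma 5.** *Let $k\ge\max(1,\lceil\beta\rceil-1)$, $BJ_1^{-\beta}\le\epsilon_*$ and $8k^2J_1\le n$. Suppose that $f$ is uniformly within $\epsilon_*$ of a piecewise polynomial of degree $k$ on $J\le J_1$ equal cells. If $\|f-f_0\|_\infty>2\epsilon+6\epsilon_*$, then*
$$f\in\mathcal E(\epsilon,\delta'),\qquad\delta'=8k^2J_1(\log n)/n,$$
*and the window can be taken inside one cell.*

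*Proof.* Choose a point where the error exceeds $2\epsilon+6\epsilon_*$. Inside its cell, choose an interval $A$ of length $1/J_1$ containing it. By Taylor's theorem, $f-f_0$ is within $2\epsilon_*$ on $A$ of a polynomial $q$ of degree $k$. Thus $\sup_A|q|>2\epsilon+4\epsilon_*$.

Markov's polynomial inequality gives $\sup_A|q'|\le2k^2J_1\sup_A|q|$. On a subinterval of length $1/(4k^2J_1)$, the polynomial therefore has constant sign and modulus greater than $\epsilon+2\epsilon_*$. The interior of this subinterval contains at least $n/(8k^2J_1)$ design points. ∎

*Theorem 3.* Take $J_0=\lceil(2B/\epsilon_*)^{1/\beta}\rceil$, which is at most $n$ for large $n$ by (7). On each of its cells, $f_0$ is within $\epsilon_*/2$ of a polynomial whose local coefficients are bounded by $B$. Hence, by (7),
$$\pi\{\|f-f_0\|_\infty\le\epsilon_*\}\ge\pi(J_0)(c\epsilon_*)^{(r+1)J_0}\ge e^{-Cnw_*}.$$
Thus (2) holds with $\delta=C_1w_*$ for a large constant $C_1$, and also with every larger $\delta$.

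Put $J_1=\lceil30n\delta/\log n\rceil$, taking $C_1$ large enough that $J_1\ge J_0$. On the event of Lemma 3,
$$\varrho(J>J_1)\le\pi(J>J_1)/Z\le4e^{-n\delta}.$$
Let $\delta'$ be as in Lemma 5 with $k=r$, so that $\delta\le\delta'\le Cw_*$. Choose
$$\epsilon=(\kappa C_0\delta'/w_*)^\kappa\epsilon_* .\tag{8}$$
Then $\epsilon\le C\epsilon_*\le1$ for suitable $n_0,\eta_0$, and (A2) gives $\underline w(\epsilon)\ge C_0\delta'$. In particular $\delta'\le1$, so $8k^2J_1\le n$. Lemma 5 and Theorem 1, applied with $\delta'$, finish the proof. ∎

*Corollary 1.* We use the following bound of van der Vaart and van Zanten (2009, Lemmas 4.3 and 4.6). There is $C$, depending on $f_0$, such that for all small $\epsilon$ and $J\ge C\epsilon^{-1/\beta}$,
$$\pi\{\|f-f_0\|_\infty\le\epsilon\mid J\}\ge\exp\{-CJ\log^2(J/\epsilon)\}.$$
By (7), condition (2) holds with $\delta=C_1w_*\log n$. With $J_1=\lceil30n\delta/\log2\rceil$, Lemma 3 gives $\varrho(J>J_1)\le2e^{-n\delta}$.

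Take $k=\lceil\log n\rceil$. Then $\delta'\le Cw_*\log^4n$, so (8) gives $\epsilon\le C\tilde\epsilon\le1$. As before, $\underline w(\epsilon)\ge C_0\delta'$ and $8k^2J_1\le n$.

The paths of $\mathsf W$ are entire, and $\mathsf W^{(\ell)}(t)/\ell!$ has variance $\binom{2\ell}{\ell}/\ell!\le4^\ell/\ell!$. Outside a set of prior mass at most $Cne^{-n^2/2}$, we therefore have
$$|\mathsf W^{(\ell)}(t)|/\ell!\le n(\ell+1)2^\ell/\sqrt{\ell!}\qquad(\ell\ge0,\ t=1,\dots,J_1).$$
The exceptional set has pseudo-posterior mass $o(1/n)$, because $Z\ge e^{-2n}$. Off this set, the Taylor polynomial of degree $k$ approximates $f$ on each cell to within $n^{-\beta}\le\epsilon_*$, for large $n$. Lemma 5 and Theorem 1 again apply. ∎

### 6.6 Proofs of Theorem 4 and Proposition 3

*Theorem 4.* It suffices to treat the two terms separately. Data generated from $f\equiv0$ are fitted at level $\eta$ by both constants $0$ and $\omega(\eta)/2$. For one of them, the error is at least $\omega(\eta)/4$ with probability at least $1/2$.

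For the other term, put $\epsilon=\epsilon_n/2$, $K=8(2\beta+1)$ and $J=\lceil K\epsilon^{-1/\beta}\rceil$. In each of $J$ equal cells, independently with probability $1/2$, place a smooth bump of height $H=c_\beta J^{-\beta}$. For small $c_\beta$, all the resulting functions lie in $\mathcal H^\beta(1)$, and $c\epsilon_n\le H\le\epsilon$. Generate the data from the chosen function.

By (A2) and (6), $\overline w(\epsilon)\le1/2$ for large $n$. The Hellinger affinity $\mathcal A$ between the two hypotheses in one cell then satisfies
$$\mathcal A^2\ge(1-\overline w(\epsilon))^{2(n/J+1)}\ge\tfrac14e^{-4n\overline w(\epsilon)/J}\ge\tfrac14n^{-4/K}.$$
The Bayes error in that cell is at least $\mathcal A^2/4$. By independence, every procedure identifies all the bumps with probability at most $\exp(-Jn^{-4/K}/16)$. This tends to zero, since (6) gives $J\ge c(n/\log n)^{1/(2\beta+1)}$. An estimator with error below $H/2$ would identify them all. ∎

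*Proposition 3.* Put $b=c_1(\log n/n)^{1/(2\beta+2)}$, with $c_1$ small. Let $f_0\in\mathcal H^\beta(1)$ be a bump supported on $[\frac12-b,\frac12+b]$, with maximum $H=c_\beta b^\beta\le b^\beta$ at $\frac12$. Put $v=8c_1^{2\beta+2}b^{-1}\log n$.

The set $\{\|f\|_\infty\le n^{-1/2}\}$ has prior mass at least $n^{-C}$. On it, $\sum_i(f-f_0)^2(x_i)\le v$ for large $n$. By Jensen's inequality and a Gaussian tail bound, the prior integral of the likelihood ratio relative to $f_0$ is at least $n^{-C}e^{-v}\ge e^{-2v}$, with probability tending to one.

For $J_1=\lceil3v/\log n\rceil$, the same integral over $\{J>J_1\}$ has expectation at most $2e^{-3v}$. The posterior therefore concentrates on $Jb\le25c_1^{2\beta+2}$.

Suppose that such an $f$ satisfies $\|f-f_0\|_\infty\le H/4$. The cell containing $\frac12$ also contains one of $\frac12\pm b$, and $f$ changes by at least $H/2$ between these two points. Markov's polynomial inequality bounds the change by $\frac52r^2JbH$. This is a contradiction for small $c_1$. ∎

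### 6.7 Proof of Theorem 5

Integrating out $u$ shows that $(J,k_1,\dots,k_J)$ is drawn with weight
$$\pi(J)\,T^{-J}\exp\big(-n\max_jD_j^{J,k_j}\big).$$
Use $J_0,J_1,\delta,\delta'$ from the proof of Theorem 3.

At level $J_0$, a proposal is within $\epsilon_*$ of $f_0$ on a given cell with probability at least $cn^{-(r+1)^2}$. Except with probability $ne^{-cn}$, every cell has such a proposal. Glue together the first one from each cell. This selection depends only on the prior draws, so the first part of Lemma 3 applies to the glued function and its ranks. With probability at least $1-C/n$, the total weight is therefore at least
$$\pi(J_0)T^{-J_0}e^{-28n\delta}\ge e^{-29n\delta},$$
after increasing $C_1$.

Next apply (5) with $Mz^2=((r+1)^2+4)\log n$. With probability at least $1-2/n$, the ranks of all $nT$ proposals are $Cn^{-1/2}$-accurate. Take $\epsilon$ to be a sufficiently large constant multiple of $\epsilon_*$. By Lemmas 4 and 5 and (A2), outside a further event of probability $2/n$, every combination with $J\le J_1$ and error above $2\epsilon+6\epsilon_*$ has $\max_jD_j^{J,k_j}\ge30\delta$.

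These combinations have total weight at most $e^{-30n\delta}$. Those with $J>J_1$ have total weight at most $2e^{-30n\delta}$. Their combined conditional probability is at most $3e^{-n\delta}\le3/n$. ∎

## 7 Summary

For monotone black boxes satisfying (A2), ranks among simulated copies are enough for optimal inference on a regression function. One discrepancy at inverse temperature $n$ adapts to the noise mechanism, to the smoothness and to small Hellinger misspecification. For unrestricted black boxes, no simulator-independent choice is robust with high probability.

Some limits remain. Optimality under misspecification refers to Definition 1: in regular models it gives error $\sqrt\eta$, which we do not claim to be optimal for the smaller neighbourhoods of Huber contamination. Noise densities with interior jumps can violate (A2), because their information lies in non-monotone tests. Finally, we have not optimized the constant in (1) or the exponent in Algorithm 1, and both are too large for direct practical use.
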